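# Recovering Rings and Chains from N-Gram Graph Embeddings, with an Obstruction from Cyclic Peptides

Claude

*Autonomous unpublished manuscript*

## Abstract

The N-gram graph of Liu, Demirel and Liang represents a molecule by summing, over its walks, the element-wise product of the atom embeddings. The product is commutative, so it discards the order of the atoms. This paper asks when that order can still be recovered for every ring or chain of a given size. The answer depends on how the size factors.

For odd $m$, all rings of $m$ atoms are determined if and only if $m$ is prime. In the prime case, a one-dimensional vertex embedding and walks of length $m+2$ allow recovery in deterministic polynomial time. All chains of $m$ atoms are determined if and only if $m+1$ is a prime, twice a prime, or 8. The construction behind the counterexamples also shows that a proline-free cyclic peptide and its retro-isomer have the same embedding under every choice of parameters. For rings, we settle every size except twice a prime $p\ge5$, where we prove only a sufficient condition.

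## 1 Introduction

A fixed molecular representation limits every predictor trained on it: two molecules with the same representation receive the same prediction. It is therefore useful to know which molecules a representation separates.

The N-gram graph [10] is an unsupervised representation built from walks. Its authors showed, under sparsity assumptions, that it preserves certain co-occurrence counts. They also remarked that these counts typically determine the graph, and illustrated this with a chain of four distinct atoms. Real molecules repeat their atom types, however, and the counts record only which types a walk meets and how often.

Rings and chains isolate this loss, because the order of the atoms is the only unknown. This suggests a question: *for which sizes does the N-gram graph embedding determine every ring, or every chain?*

We give counterexamples for rings of size $m$, and chains of size $m-1$, whenever $m$ is a product of two integers that are both at least 3. We then prove recovery at every other size, except for rings of size $2p$ with $p\ge5$ prime. Thus every ring of at most 8 atoms is determined, some rings of 99 atoms are not, and every ring of 101 atoms is.

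**Related Work.** The closest result is that of Acharya et al. [1]. They proved that all strings of length $m$ are determined by their substring compositions exactly when $m+1$ is a prime, twice a prime, or 8. Our chain theorem has the same list, and our construction extends their interleaving operation to general graphs. Their data come from walks that never turn back. We know of no way to compute those data from the embedding, and our recovery proofs are different.

With *ordered* labels, a theorem of Howard recovers every ring (see [12], and [6] for other walks). Ordered degree labels determine trees [13, 11], and Nguyen [14] treats randomly coloured general graphs. Without labels, walk counts determine almost all graphs, by combining [18] and [15]. These results do not cover worst-case recovery from unordered counts.

Our ring theorem uses $O(m)$ statistics of degree at most three. The full table of $\Theta(m^2)$ triple correlations determines subsets of $\mathbb Z_m$ for prime $m$ [17], and indeed for odd $m$ [16]. *Generic* signals are determined by the reflection-invariant part of that table [5], or by $m+1$ generic linear measurements of it [3]. For prime $m$ we obtain every rational signal, up to rotation and reflection, from $O(m)$ fixed statistics. The use of Galois conjugation to compare Fourier coefficients comes from this literature, in particular [7].

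## 2 Preliminaries

**Molecular Graphs.** A graph $G$ has adjacency matrix $A$, and each vertex $i$ has a type $s_i$ in a set $\Sigma$ of size $k$. Isomorphisms preserve types. A *ring* of size $m\ge3$ is a cycle on $\mathbb Z_m$. A *chain* of size $m$ is a path on $1,\dots,m$. We identify either with its word $s$.

**N-gram Graph.** For weights $x\in\mathbb R^\Sigma$, put $X=\operatorname{diag}(x_{s_i})$ and
$$P_n(x)=\sum_{\text{walks }(i_1,\dots,i_n)}x_{s_{i_1}}\cdots x_{s_{i_n}}=\mathbf 1^\top(XA)^{n-1}X\mathbf 1 .$$
Given a vertex embedding matrix $W\in\mathbb R^{r\times k}$ and a length $T$, the embedding $f_G$ lists $P_1(x),\dots,P_T(x)$ for each row $x$ of $W$. Walks may revisit vertices, as in the algorithm of [10]. All arithmetic is exact.

We give each type its own column of $W$. With several attributes, [10] adds one vector per attribute, which is a special choice of our $W$. Our counterexamples and Theorem 3 also apply to that version. The other positive results are stated for unrestricted $W$.

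**Recovery.** Write $G\sim G'$ if their embeddings agree for all $W$, $r$ and $T$, that is, if all their polynomials $P_n$ agree. A connected graph $G$ is *determined* if every connected $G'\sim G$ is isomorphic to it. In that case $r=1$, $T=2m$ and almost every $W$ already separate $G$ from all other connected graphs, by Lemma 1(a).

Call an integer *split* if it is a product of two integers that are both at least 3. The integers greater than 1 that are not split are the primes, twice the primes, and 8.

## 3 Linker Reversal

A *linker* is a graph $L$ with two marked vertices $\ell,\ell'$. Take any graph $K$ and distinct vertices $i_1,\dots,i_q$ of $K$, indexed cyclically. For each $t$, add a new copy of $L$, joining its $\ell$ to $i_t$ and its $\ell'$ to $i_{t+1}$. Call the result $G$. Define $G'$ in the same way with $\ell$ and $\ell'$ exchanged.

**Theorem 1.** $G\sim G'$.

In a proline-free cyclic peptide, let $K$ consist of the $\alpha$-carbons and side chains, and let $L$ be the amide group $\mathrm{C(=O){-}NH}$. Then $G'$ is the *retro-isomer*, which has the residues in the opposite order. Every atom keeps its attributes.

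For example, cyclo(Gly-Ala-Val) and cyclo(Val-Ala-Gly) have the same embedding however $W$ is trained. Ordered walks separate them, since only the first contains the sequence $\mathrm{CH_2,C,NH,CH,CH_3}$.

## 4 Theoretical Analysis

For intuition, give the types rational values $v$ and use weights $x=1+\varepsilon v$. On a ring, the terms of order $\varepsilon^2$ reveal the magnitudes of the Fourier coefficients $\hat v(z)$. The frequencies $z$ and $\bar z$ share an eigenvalue of $A$, and this lets the terms of order $\varepsilon^3$ compare the phase of $\hat v(z)^2$ with that of $\hat v(z^2)$. When $z$ has odd order, $\hat v(z^2)$ is a Galois conjugate of $\hat v(z)$. This forces the unknown phase factor to be a root of unity. Complete proofs are in Appendix A.

**Representation Power on Rings.**

**Theorem 2.** *Let $k\ge3$ and $m\ge3$, and suppose $m$ is not twice a prime $p\ge5$. All rings of size $m$ are determined if and only if $m$ is not split. In particular, for odd $m$ this holds if and only if $m$ is prime.*

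The positive direction holds for every $k$. For prime sizes it is also algorithmic.

**Theorem 3.** *Let $m$ be an odd prime and $\Sigma=\{0,\dots,k-1\}$. Take $r=1$, $T=m+2$ and $x_a=1+Da$, where $D=m(2k)^T$. A deterministic algorithm recovers every ring of size $m$ from $f_G$ in time polynomial in $m$ and $\log k$.*

If attribute tuples are numbered in mixed radix, these weights are additive across attributes, as in [10]. The length $T$ is optimal up to a factor $2+o(1)$. Indeed, place two marked atoms in an otherwise constant ring, at distance $(m-1)/2$ or $(m-3)/2$. No walk of length at most $(m-3)/2$ meets both marks, so such walks do not separate the two rings.

At the other odd sizes, ambiguity is limited and rare. Let $\tau(m)=m^{o(1)}$ be the number of divisors of $m$.

**Theorem 4.** *Let $m$ be odd.*

*(a) Each ring of size $m$ is equivalent to at most $(2\sqrt m)^{\tau(m)}$ rings.*

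*(b) For fixed $k\ge2$, a uniformly random $s\in\Sigma^m$ gives a determined ring with probability at least $1-\exp(-m^{1/2-o(1)})$.*

For the sizes omitted from Theorem 2 we have a partial answer.

**Theorem 5.** *Let $p$ be an odd prime, $\omega=e^{2\pi i/p}$, and $s$ a ring of size $2p$. Suppose some type $a$ has $\alpha_a=\sum_{j:s_j=a}\omega^j\ne0$, and that $\alpha_a/\bar\alpha_a$ is either a power of $\omega$ or a non-square in $\mathbb Q(\omega)$. Then $s$ is determined. This applies whenever some type occurs exactly once or twice.*

**Representation Power on Chains.**

**Theorem 6.** *Let $k\ge2$.*

*(a) All chains of size $m$ are determined if and only if $m+1$ is not split.*

*(b) For every $m$, a chain is determined if the types of its end atoms do not occur in its interior.*

So including the degree in the type repairs every chain. It cannot repair rings, where all degrees are equal.

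## 5 Conclusion

Whether the N-gram graph recovers the order of atoms in every ring or chain depends on the divisors of the size. Linker reversal gives a failure at every split size and occurs in ordinary molecules.

Theorem 2 remains open for $m=2p$ with $p\ge5$. For instance, Theorem 5 does not cover two-type rings in which opposite atoms always differ. Stability under rounding is also left open.

## A Complete Proofs for Theoretical Analysis

### A.1 Preliminary

We use four published results.

- **Factoring [9].** Polynomials over a number field, given by a minimal polynomial, can be factored in deterministic polynomial time.
- **Primes in progressions.** There is an absolute constant $C$ such that, for $q\ge2$ and $y\ge q^C$, at least $\sqrt y$ primes up to $y$ are $1\bmod q$. This is a weak form of the quantitative Linnik theorem [8, Chapter 18].
- **Nearest plane [2].** Given a coset of a full-rank sublattice of $\mathbb Z^n$, one can find in polynomial time an element at most $2^{n/2}$ times as long as its shortest element.
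- **Uncertainty [4].** For a nonzero function on $\mathbb Z_m$, the sizes of its support and its Fourier support have product at least $m$.

**Lemma 1.**

*(a) If $G$ has $m$ vertices and $P_1,\dots,P_{2m}$ agree for $G$ and $G'$, then $G\sim G'$.*

*(b) $G\sim G'$ if and only if they have the same rational function $\mathbf 1^\top(X^{-1}-A)^{-1}\mathbf 1$.*

*(c) A connected graph equivalent to a ring (or chain) is a ring (or chain) of the same size.*

*Proof.* (a) The vertex counts agree by $P_1$. For fixed $x$, the Cayley–Hamilton theorem gives a linear recurrence of order $2m$ for the difference of the two sequences $P_n(x)$.

(b) The function expands as $\sum_nP_n(x)$, and $P_n$ is its homogeneous part of degree $n$.

(c) Assume $m\ge2$. At $x=\mathbf 1$, the first three polynomials give $m$, $\sum_i\deg i$ and $\sum_i(\deg i)^2$. Hence $\sum_i(\deg i-1)(\deg i-2)=0$ in both graphs, so every degree is 1 or 2. The number of edges distinguishes a path from a cycle. ∎

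For $v\in\mathbb Q^\Sigma$, write $v_j=v(s_j)$, $V=\operatorname{diag}(v_j)$ and $\hat v(z)=\sum_jv_jz^j$. In matrix products, $v$ means the vector $(v_j)$. Primed symbols refer to a second word $s'$.

Both $\hat v(z)$ and its complex conjugate are linear forms in $v$. We repeatedly use the following fact.

**(U)** If every $v\in\mathbb Q^\Sigma$ satisfies one of finitely many polynomial equations, then one of those equations holds identically.

This holds because the product of the polynomials is zero.

### A.2 Linker Reversal

**Proof of Theorem 1.** Take small positive weights and write $M=X^{-1}-A$. Let $M_K$ and $M_L$ be the corresponding matrices of $K$ and $L$. Put $g=M_L^{-1}$ and $h=g\mathbf 1$. The standard Schur complement formula, applied to the $q$ linkers, gives
$$\mathbf 1^\top M^{-1}\mathbf 1=q\,\mathbf 1^\top g\mathbf 1+b^\top S^{-1}b,$$
where
$$b=\mathbf 1+(h_\ell+h_{\ell'})\sum_te_{i_t},$$
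$$S=M_K-(g_{\ell\ell}+g_{\ell'\ell'})\sum_te_{i_t}e_{i_t}^\top-g_{\ell\ell'}\sum_t\big(e_{i_t}e_{i_{t+1}}^\top+e_{i_{t+1}}e_{i_t}^\top\big).$$
Since $g$ is symmetric, exchanging $\ell$ and $\ell'$ changes nothing. Apply Lemma 1(b). ∎

**Counterexamples for Theorems 2 and 6.** Let $d,q\ge3$. Let $w=ab^{d-2}$, with reversal $\tilde w\ne w$. By Theorem 1, the rings
$$c\,w\,a\,w\,(b\,w)^{q-2}\qquad\text{and}\qquad c\,\tilde w\,a\,\tilde w\,(b\,\tilde w)^{q-2}$$
of size $dq$ are equivalent.

An isomorphism must fix the unique $c$, so it is the identity or the reflection in $c$. The identity fails because $w\ne\tilde w$. The reflection fails because positions $d$ and $-d$ carry $a$ and $b$.

Setting $x_c=0$ deletes $c$. This leaves two equivalent, non-isomorphic chains of size $dq-1$ on two types. ∎

### A.3 Rings of Odd Size

**Lemma 2.** *Fix $v$ and a ring of size $m$. The coefficients of $\varepsilon,\varepsilon^2,\varepsilon^3$ in $P_n(1+\varepsilon v)$, for $n\le2\lfloor m/2\rfloor+3$, determine $\hat v(1)$. They also determine*
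$$|\hat v(z)|^2\quad\text{and}\quad\operatorname{Re}\big(\hat v(z)^2\,\overline{\hat v(z^2)}\big)$$
*for every $z$ with $z^m=1$ and $z^4\ne1$.*

*Proof.* The coefficient of $\varepsilon$ in $P_1$ is $\hat v(1)$. For $d\ge1$ put
$$B_d=v^\top A^dv,\qquad C_d=\sum_{i+j=d,\ i,j\ge1}v^\top A^iVA^jv.$$
A term of order $\varepsilon^2$ or $\varepsilon^3$ selects two or three times along a walk. If the first and last are $d$ apart, there are $n-d$ choices of the first time and $2^{n-1-d}$ ways to extend the walk outside them. The two coefficients are therefore
$$\sum_{d=1}^{n-1}(n-d)2^{n-1-d}B_d\quad\text{and}\quad\sum_{d=1}^{n-1}(n-d)2^{n-1-d}C_d.$$
These triangular systems give $B_d$ and $C_d$ for $d\le2\lfloor m/2\rfloor+2$.

Let $v_\lambda$ be the projection of $v$ onto the $\lambda$-eigenspace of $A$. The sum of $\lambda^i\mu^j$ over $i+j=d$ with $i,j\ge1$ is $(d-1)\lambda^d$ if $\lambda=\mu$. Otherwise it is $(\mu\lambda^d-\lambda\mu^d)/(\lambda-\mu)$. Hence, for constants $c_\lambda$ independent of $d$,
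$$B_d=\sum_{\lambda\ne0}\|v_\lambda\|^2\lambda^d,\qquad C_d=\sum_{\lambda\ne0}\big(d\,v_\lambda^\top Vv_\lambda+c_\lambda\big)\lambda^d.$$
There are at most $\lfloor m/2\rfloor+1$ distinct eigenvalues. Inverting an ordinary and a confluent Vandermonde matrix gives $\|v_\lambda\|^2$ and $v_\lambda^\top Vv_\lambda$ for all $\lambda\ne0$.

For $z$ as in the statement, $\lambda=z+\bar z$ is nonzero and
$$(v_\lambda)_j=\tfrac1m\big(\hat v(z)z^{-j}+\overline{\hat v(z)}z^j\big).$$
Consequently
$$\|v_\lambda\|^2=\tfrac2m|\hat v(z)|^2,\qquad v_\lambda^\top Vv_\lambda=\tfrac2{m^2}\Big(\operatorname{Re}\big(\hat v(z)^2\overline{\hat v(z^2)}\big)+|\hat v(z)|^2\hat v(1)\Big).\qquad∎$$

Write $\zeta_d=e^{2\pi i/d}$. For odd $d$, let $\sigma$ be the automorphism of $\mathbb Q(\zeta_d)$ with $\sigma\zeta_d=\zeta_d^2$. It commutes with complex conjugation.

**Lemma 3.** *Let $d$ be odd and $\alpha,\alpha'\in\mathbb Q(\zeta_d)$. Suppose $|\alpha|=|\alpha'|$ and $\operatorname{Re}(\alpha^2\overline{\sigma\alpha})=\operatorname{Re}(\alpha'^2\overline{\sigma\alpha'})$. Then $\alpha'=\zeta_d^j\alpha$ or $\alpha'=\zeta_d^j\bar\alpha$ for some $j$.*

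*Proof.* Assume $\alpha\ne0$. Applying $\sigma$ to $\alpha\bar\alpha=\alpha'\bar\alpha'$ gives $|\sigma\alpha|=|\sigma\alpha'|$. So the two cubic expressions have the same modulus and real part, and are equal or conjugate. Replacing $\alpha$ by $\bar\alpha$ if necessary, assume they are equal.

Then $\eta=\alpha'/\alpha$ satisfies $\eta^2\overline{\sigma\eta}=1$ and $|\sigma\eta|=1$. Thus $\sigma\eta=\eta^2$. If $\sigma$ has order $f$, it follows that $\eta=\eta^{2^f}$. Hence $\eta$ is a root of unity of odd order in $\mathbb Q(\zeta_d)$, and so a power of $\zeta_d$. ∎

Let $s\sim s'$ be rings of size $m$, and let $d$ be an odd divisor of $m$. Lemmas 2 and 3, together with (U), give a map $g_d$ of the form $\alpha\mapsto\zeta_d^j\alpha$ or $\alpha\mapsto\zeta_d^j\bar\alpha$ such that
$$\hat v'(\zeta_d)=g_d\,\hat v(\zeta_d)\qquad\text{for all }v\in\mathbb Q^\Sigma.\tag{1}$$
For any one $d$, we can make $g_d$ the identity by rotating or reflecting $s'$. Also, a rational vector on $\mathbb Z_m$ is determined by its Fourier coefficients at the $\zeta_d$ with $d\mid m$, because the others are their Galois conjugates.

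**Proof of Theorem 2 for prime $m$.** Make $g_m$ the identity and take $v$ injective. The coefficients at $1$ and $\zeta_m$ agree, so $s'=s$. Only the data of Lemma 2 for this one $v$ are needed. ∎

**Proof of Theorem 4.** (a) Take $v$ injective. By (1), there are at most $\prod_{d\mid m}2d=(2\sqrt m)^{\tau(m)}$ choices of $s'$.

(b) Suppose $s'\sim s$ is not isomorphic to $s$, and make $g_m$ the identity. Choose a type $a$ whose indicator vectors $h,h'$ in the two rings differ, and put $u=h'-h$. Let $d$ be the largest divisor of $m$ with $\hat u(\zeta_d)\ne0$. Then $1<d<m$, and $g_d$ is not the identity. Put $d_0=\sqrt m/(2\tau(m))$.

*Case $d\le d_0$.* At most $\sqrt m/2$ of the $m$-th roots of unity have order at most $d_0$. The space of vectors with Fourier support on these roots therefore contains at most $3^{\sqrt m/2}$ vectors with entries in $\{0,\pm1\}$.

By uncertainty, $u$ has at least $2\sqrt m$ nonzero entries. They sum to zero, so at least $\sqrt m$ equal $-1$, and $s_j=a$ at those positions. A union bound over $a$ and $u$ gives probability at most
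$$k\,3^{\sqrt m/2}k^{-\sqrt m}\le k(\sqrt3/2)^{\sqrt m}.$$

*Case $d>d_0$.* Choose a prime $p$ with $dp\mid m$. By maximality of $d$, the cyclotomic polynomial $\Phi_{dp}$ divides $\hat u$ in $\mathbb Z[z]$. Modulo $p$, it is a positive power of $\Phi_d$. Therefore
$$(g_d-1)\hat h(\zeta_d)\in p\mathbb Z[\zeta_d].\tag{2}$$

We claim that $g_d-1$ has rank at least $\varphi(d)/2$ on $\mathbb Z[\zeta_d]/(p)$.

- Suppose $g_d$ multiplies by a root of unity $\eta\ne1$. Then $1-\eta$ is invertible modulo $p$ unless the order of $\eta$ is a power of $p$. In that case $(1-\eta)^2$ divides $p$, since $p$ is odd. The cokernel then has at most $p^{\varphi(d)/2}$ elements.
- Otherwise $g_d$ is an involution. Multiplication by $\zeta_d-\bar\zeta_d$ exchanges its two rational eigenspaces, so the idempotent $(1-g_d)/2$ has rank $\varphi(d)/2$. It keeps this rank modulo the odd prime $p$.

The map $h\mapsto\hat h(\zeta_d)$ from $\mathbb F_p^m$ to $\mathbb Z[\zeta_d]/(p)$ is onto. So, for fixed $(a,d,p,g_d)$, condition (2) prescribes $\varphi(d)/2$ entries of $h$ in terms of the others. It has probability at most $(1-1/k)^{\varphi(d)/2}$. There are at most $2km^3$ such tuples, and $\varphi(d)\ge m^{1/2-o(1)}$. Adding the two cases proves the bound. ∎

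### A.4 Efficient Recovery

**Proof of Theorem 3.** Let $v(a)=a$, $\omega=\zeta_m$ and $\alpha=\hat v(\omega)$. We combine modular lifting with lattice reduction, as in polynomial factoring [9].

*Step 1: an equation for $\alpha$.* The coefficients of $P_n(1+\varepsilon v)$ are nonnegative integers with sum at most $m2^{n-1}k^n<D$. They are therefore the base-$D$ digits of the entries of $f_G$. Solving the linear systems of Lemma 2 over $\mathbb Q(\omega)$ gives $\hat v(1)$, $\nu=\alpha\bar\alpha$ and $\theta+\bar\theta$, where $\theta=\alpha^2\overline{\sigma\alpha}$.

If $\nu=0$, the ring is constant and $\hat v(1)$ identifies it. Otherwise factor
$$Y^2-(\theta+\bar\theta)Y+\nu^2\sigma(\nu).$$
Reflecting the ring exchanges its roots $\theta,\bar\theta$, so we may take either root as $\theta$. With $\beta=\theta/\sigma(\nu)$, we have $\sigma\alpha=\alpha^2/\beta$. Iterating $m-1$ times gives
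$$\alpha^{2^{m-1}-1}=\prod_{i=0}^{m-2}\sigma^i(\beta)^{2^{m-2-i}}.\tag{3}$$

*Step 2: a short list of residues.* The nonzero integer $(2^{m-1}-1)\operatorname{Norm}(\nu)$ has $O(m\log km)$ bits. Hence some prime $p\equiv1\pmod m$, bounded by a polynomial in $m$ and $\log k$, does not divide it. Find such a prime by search.

Put $e=m(m+\lceil\log_2km\rceil)$. Lifting a root of $\Phi_m$ modulo $p$ gives a ring homomorphism $\iota:\mathbb Z[\omega]\to\mathbb Z/p^e$. It maps all conjugates of $\alpha$, $\nu$ and $\theta$ to units.

Evaluate the image of the right side of (3) by repeated squaring. The exponent $2^{m-1}-1$ is prime to $p$. By Hensel's lemma, each nonzero residue modulo $p$ lifts to at most one solution modulo $p^e$, and that lift is efficiently computable. We obtain fewer than $p$ candidates for $\iota(\alpha)$.

*Step 3: the ring.* Write $\alpha=\sum_{j=1}^{m-1}c_j\omega^j$, where $c_j=v_j-v_0$, so that $\|c\|_2\le k\sqrt m$. In these coordinates $\ker\iota$ is a lattice, and each candidate specifies a coset.

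A nonzero lattice vector $y$ represents an element whose norm is a nonzero multiple of $p^e$. That norm has absolute value at most $\|y\|_1^{m-1}$. Thus
$$\|y\|_2\ge p^{e/(m-1)}/\sqrt m>2^mk\sqrt m.$$
On the correct coset, the nearest plane algorithm returns a vector within $(2^{m/2}+1)k\sqrt m$ of $c$. It therefore returns $c$. Then $v_0=(\hat v(1)-\sum_jc_j)/m$.

Run this for every candidate, and output one that gives a valid ring with embedding $f_G$. By the prime case of Theorem 2, any such output is correct. ∎

### A.5 Rings of Even Size

**Proof of Theorem 5.** Let $s'\sim s$. Consider the linear forms $\alpha=\hat v(\omega)$, $\beta=\hat v(\omega^2)$ and $\gamma=\hat v(-\omega)$. By (1) we may assume $\alpha'=\alpha$, and hence $\beta'=\beta\ne0$. Lemma 2 at $z=-\omega$ and (U) give one of the identities
$$\gamma'^2=\gamma^2\qquad\text{or}\qquad\gamma'^2\bar\beta=\bar\gamma^2\beta.$$

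Suppose the first fails, so that $\gamma\ne0$. Unique factorization applied to the second gives $\beta=c\bar\beta$ for a constant $c$. Evaluating at a rational $v$ with $\gamma(v)\ne0$ shows that $c$ is a square in $\mathbb Q(\omega)$. Evaluating at the indicator of $a$ gives $c=\sigma(\alpha_a/\bar\alpha_a)$.

The hypothesis now forces $c=\omega^{2j}$ and $\alpha=\omega^j\bar\alpha$ for some $j$. Reflecting $s$ by $t\mapsto j-t$ preserves $\alpha$ and turns $\gamma^2$ into $c\bar\gamma^2=\gamma'^2$.

In either case we may therefore assume $\gamma'=\pm\gamma$. Rotation by $p$ preserves $\alpha$ and negates $\gamma$, so assume $\gamma'=\gamma$.

For each type $b$, the difference of its indicator vectors now has Fourier support in $\{-1\}$. It equals $\kappa_b(-1)^t$, with $\kappa_b\in\{0,\pm1\}$ and $\sum_b\kappa_b=0$. If some $\kappa_b\ne0$, both signs occur, and $s$ alternates between two types. This would give $\alpha=0$, a contradiction. Hence $s'=s$.

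Finally, a type occurring once or twice has $\alpha_a=\omega^t$ or $\omega^t+\omega^{t'}$. This is nonzero, and $\alpha_a/\bar\alpha_a$ is a power of $\omega$. ∎

**Proof of Theorem 2 for $m=4,6,8$.** Write $x_j$ for $x_{s_j}$.

For $m=4$, the factorization $P_2=2(x_0+x_2)(x_1+x_3)$ determines the two opposite pairs, and hence the ring.

For $m=6$, Theorem 5 leaves only constant rings and the rings $aaabbb$, $aababb$, $ababab$. The last three have different numbers of $ab$ edges, so $P_2$ separates them.

For $m=8$, let $s'\sim s$ and $\alpha=\hat v(\zeta_8)$.

*Case 1: some type $c$ occurs once or twice.* The value of $|\alpha|$ at the indicator of $c$ determines the distance between two occurrences. So we may assume that $c$ occupies the same set $C\ni0$ in both rings. We first arrange that $\alpha'=\alpha$.

- Suppose $C\ne\{0,4\}$. The identity $\alpha'\bar\alpha'=\alpha\bar\alpha$ makes $\alpha'$ a multiple of $\alpha$ or of $\bar\alpha$. After a reflection preserving $C$, if needed, it is a multiple of $\alpha$. The coefficients of $v(c)$ agree and are nonzero, so $\alpha'=\alpha$.
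- Suppose $C=\{0,4\}$. Neither form involves $v(c)$. The coefficient of $v(c)$ in the cubic statistic of Lemma 2 gives $\operatorname{Re}\alpha'^2=\operatorname{Re}\alpha^2$. Hence $\alpha'\in\{\pm\alpha,\pm\bar\alpha\}$, and a symmetry preserving $C$ makes $\alpha'=\alpha$.

Every difference of indicator vectors now has period 4. So each pair of positions $\{j,j+4\}$ is either unchanged or satisfies $s_j=s_{j+4}\ne s'_j=s'_{j+4}$. The pair $\{0,4\}$ is unchanged, and by $P_1$ the changed pairs permute their types.

Three pairs cannot change. If they did, the neighbours of $c$, read from $P_2$, would give $\{s_1,s_3\}=\{s'_1,s'_3\}$ as multisets, forcing $s_2=s'_2$. So if $s'\ne s$, exactly two pairs exchange types $a,b$. After rotating both rings there are two possibilities.

- $s=s_0\,a\,b\,s_3\,s_4\,a\,b\,s_7$. Then $P_2-P'_2=2(x_a-x_b)(x_0+x_4-x_3-x_7)$. This vanishes only if $j\mapsto3-j$ or $j\mapsto7-j$ maps $s$ to $s'$.
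- $s=s_0\,a\,s_2\,b\,s_4\,a\,s_6\,b$. Then $P_3-P'_3=2(x_a-x_b)(x_0-x_4)(x_2-x_6)$. This vanishes only if $j\mapsto4-j$ or $j\mapsto-j$ maps $s$ to $s'$.

*Case 2: every type present occurs at least three times.* A nonconstant ring then has two types, with multiplicities $(3,5)$ or $(4,4)$. Group the walks within one type by the interval they visit. This gives a triangular system for the numbers of constant intervals of each length, so the run lengths of each type are determined.

These run lengths determine the ring if each type has at most two runs. They also do so if each has three runs and one type's runs all have length 1, or if the ring alternates. Only $aabbabab$ and $aababbab$ remain. At the indicator of $a$, their values of $|\alpha|^2$ are $2-\sqrt2$ and $4-2\sqrt2$, so they are not equivalent.

This completes the proof of Theorem 2. ∎

### A.6 Chains

**Proof of Theorem 6.** The counterexamples are in A.2. Let $s\sim s'$ be chains of size $m\ge2$, and put $N=m+1$. Call a vector *even* or *odd* according to its behaviour under $j\mapsto N-j$.

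Substituting $x_a=1/(\lambda-\varepsilon v(a))$ in Lemma 1(b) shows that the two chains have the same function
$$\mathbf 1^\top(\lambda-H-\varepsilon V)^{-1}\mathbf 1=\mathbf 1^\top\phi+\varepsilon\,\phi^\top V\phi+\varepsilon^2\phi^\top VQV\phi+O(\varepsilon^3),\tag{4}$$
where $H=A$, $Q=(\lambda-H)^{-1}$ and $\phi=Q\mathbf 1$.

*Step 1: the even part.* For $\lambda=z+z^{-1}$, direct substitution gives
$$\phi_j=\frac{(1-z^j)(1-z^{N-j})}{(\lambda-2)(1+z^N)}.$$
The squared numerators for $1\le j\le N/2$ are linearly independent. Indeed, in a nontrivial combination, the least index $j$ present contributes an uncancelled term $z^j$. So the linear term of (4) shows that $(v_j)$ and $(v'_j)$ have the same even part.

In case (b), apply this to the indicator of the end types. Those types then occupy exactly the two ends of $s'$ as well. Adding $\rho$ times this indicator to $\varepsilon v$ shows that, in case (b), the chains also agree on (4) for
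$$H=A+\rho(e_1e_1^\top+e_me_m^\top),\qquad\rho\in\mathbb R.$$

*Step 2: the odd part.* Write $V=V_++V_-$ for the even and odd parts. The vector $\phi$ is even and $Q$ preserves parity. So the quadratic term of (4) is
$$\phi^\top V_+QV_+\phi+\phi^\top V_-QV_-\phi.$$
By Step 1, the chains agree on the second summand.

The tridiagonal matrix $H$ has simple eigenvalues. Let $\lambda_0$ have a real odd unit eigenvector $\psi$. Since $\psi\perp\mathbf 1$, the vector $\phi$ is regular at $\lambda_0$. The second summand therefore has residue $\mathcal L(v)^2$ there, where
$$\mathcal L(u)=\sum_ju_j\psi_j\phi_j(\lambda_0).$$
By (U), $\mathcal L(v')=\pm\mathcal L(v)$ with one sign for all $v$. Reversing $s'$ if needed makes the sign positive.

Thus, for every type, the difference $u$ of its indicator vectors is odd, has entries in $\{0,\pm1\}$, and satisfies $\mathcal L(u)=0$.

*Step 3: an explicit equation.* Take $z=\zeta_N$ in case (a), and $0<z<1$ in case (b). Rescaling the eigenvector, put
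$$\lambda_0=z+z^{-1},\qquad\psi_j=z^j-z^{N-j}\quad(0\le j\le N),\qquad\rho=\psi_0/\psi_1.$$
Then $H\psi=\lambda_0\psi$, and $\rho=0$ in case (a). The even solution of $(\lambda_0-H)\phi=\mathbf 1$ is
$$\phi_j=\frac{1-\kappa(z^j+z^{N-j})}{\lambda_0-2},\qquad\kappa=\frac{1+z^{N-1}}{2z^{N-1}(1+z)},$$
where $\kappa$ is fixed by the boundary condition $\phi_0=\rho\phi_1$. For odd $u$, the equation $\mathcal L(u)=0$ becomes
$$\hat u(z)=\kappa\,\hat u(z^2).\tag{5}$$

*Step 4: part (b).* Suppose $u\ne0$ has first nonzero index $j<N/2$. As $z\to0$,
$$\kappa\,\hat u(z^2)/\hat u(z)\sim\tfrac12z^{j+1-N}\to\infty.$$
There are finitely many possible $u$, so one small $z$ makes (5) fail for all nonzero ones. With this $z$, Step 2 gives $s'=s$ up to reversal.

*Step 5: part (a).* Here $\kappa=1/2$, so (5) reads $2\hat u(z)=\hat u(z^2)$.

- **$N$ is an odd prime.** The numbers $\hat u(z)$ and $\hat u(z^2)$ are Galois conjugates. Taking norms gives $\hat u(z)=0$, so $u=0$.
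- **$N=2p$ with $p$ an odd prime.** Here $-z$ is a primitive $p$-th root of unity. For $t\in\mathbb Z_p$, let $E_t$ and $O_t$ be the entries of $u$ at the even and odd positions congruent to $t$, with $u_0=0$. Then $E_0=O_0=0$, and comparing coefficients gives $2(E_{2t}-O_{2t})=E_t+O_t$. So all the sums are even, hence all the differences are even, hence all the sums are divisible by 4. The sums lie in $[-2,2]$, so they vanish. The differences then vanish too, and $u=0$.
- **$N=4$.** The equation reads $4iu_1=0$, so $u=0$.
- **$N=8$.** The equation reads $\sqrt2(u_1+u_3)+2u_2=u_1-u_3$. So $u=0$ or $u=\pm(1,1,-1,0,1,-1,-1)$. If $s'\ne s$, this forces $s'=aab\,c\,abb$ and $s=bba\,c\,baa$ for some types $a,b,c$. These are reversals of each other.

In every case the chains are isomorphic. ∎
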